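# A Pigeonhole Proof of the Combinatorial Bound on Overfitting

Claude

*Autonomous unpublished manuscript*

**Abstract**—Vorontsov's bound for the cross-validation functional in terms of the local growth function is proved by examining a single error set, selected by the pigeonhole principle. The proof uses no uniform deviation functional and no summation over algorithms. It keeps the exact combinatorial factor for all sample sizes and all degrees of incorrectness. The bounds for the mean deviation and for complete cross-validation, and the exponential bound, are also proved from scratch. The strict inequality in the original statement is shown to be false in general, and the cases of equality are described.

**Keywords:** learning method, cross-validation, local growth function, pigeonhole principle, Steiner system.

Suppose that a learning method is run on every training subset of a given size in a finite data set and is tested each time on the remaining objects. The main theorem of Vorontsov's paper [1, Theorem 2] bounds the fraction of runs in which the method overfits. The bound is the product of two factors: the number of error patterns that the method actually produces, and a truncated hypergeometric sum. Nothing is assumed about the origin of the data.

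The earlier arguments for bounds of this kind estimate the contribution of every algorithm and add up the results. Here the reasoning runs in the opposite direction. If many training sets lead to overfitting, then many of them lead to one and the same error pattern, and it is enough to count those.

Section 1 fixes the notation, and Section 2 recalls the earlier arguments. The whole proof of the main theorem is in Section 3. Section 4 derives the companion bounds of [1]. Section 5 shows that the sign $<$ printed in [1] has to be read as $\le$, which is what the proof there yields, and determines when the strict sign is valid. Section 6 compares the proofs. None of the proofs below relies on a cited result.

## 1. LEARNING ON A FINITE SET

Let $l,k\ge1$ and $L=l+k$, and let $X^L=\{x_1,\dots,x_L\}$ be a data set whose objects are distinguished by their indices. The letter $T$ always denotes an $l$-element subset of $X^L$, called a training set. There are $N=C_L^l$ of them. We use the convention $C_n^j=0$ unless $0\le j\le n$.

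A learning method $\mu$ assigns an algorithm $\mu(T)$ to each $T$. A binary indicator $I(x,y)$ equals 1 when the answer $y$ is wrong for the object $x$.

**Definition 1.** The *error set* of $T$ is
$$E(T)=\{x\in X^L \mid I(x,\mu(T)(x))=1\}.$$
The *local growth function* $\Delta$ is the number of distinct sets $E(T)$. The *incorrectness degree* is $\sigma=\max_T|T\cap E(T)|/l$.

**Definition 2.** The *deviation* of $T$ is the testing error frequency minus the training error frequency:
$$\delta(T)=\frac{|E(T)\setminus T|}{k}-\frac{|E(T)\cap T|}{l}.$$
For a fixed $\varepsilon\in[0,1)$, the set $T$ is *overfitted* if $\delta(T)>\varepsilon$. The fraction of training sets that are overfitted is denoted by $Q$.

In the notation of [1], $\Delta$, $\sigma$, and $Q$ are $\Delta_L^l(\mu,X^L)$, $\sigma_L^l(\mu,X^L)$, and $Q^{lk}_{\nu,\varepsilon}(\mu,X^L)$.

## 2. EARLIER ARGUMENTS

Exactly $C_m^sC_{L-m}^{l-s}$ training sets meet a given $m$-element set in $s$ objects: one chooses $s$ objects inside it and $l-s$ outside. The use of this count in learning theory is due to Vapnik and Chervonenkis [2, 3], and we use it too.

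The proof in [1] introduces an equivalence on algorithms and another on partitions, and it groups the classes by their number of errors. The functional becomes a triple sum. After the vanishing terms are discarded, the innermost sum is extended to all partitions and regrouped by the number of training errors.

The shortest earlier argument known to us is the union-bound proof of Vapnik's transductive inequality, as presented by Derbeko, El-Yaniv, and Meir [4, Theorem 8 and Remark 10]. Related treatments are [5–7]. Adapted to the present theorem, it has four steps.

1. Enlarge the event "$T$ is overfitted" to the event "some algorithm of the local family has deviation above $\varepsilon$ and training error frequency at most $\sigma$ on $T$."
2. Bound the probability of this union by a sum over the distinct error sets.
3. Evaluate each summand by the hypergeometric law.
4. Check that the summands with too few or too many errors vanish, and replace the others by their maximum.

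## 3. THE MAIN BOUND

For integers $m$ and $s$, put
$$M=\{m\mid \varepsilon k<m\le k+\sigma l\},$$
$$S_m=\{s\mid \max(0,m-k)\le s\le\sigma l,\ \ s<(m-\varepsilon k)l/L\}.$$
The set $M$ contains $k$, so it is not empty.

**Theorem 1** (cf. [1, Theorem 2]). *For every $\mu$, $X^L$, and $\varepsilon\in[0,1)$,*
$$Q\le\Delta\,\Gamma,\qquad\text{where}\quad \Gamma=\max_{m\in M}\sum_{s\in S_m}\frac{C_m^sC_{L-m}^{l-s}}{C_L^l}.\tag{3.1}$$

**Proof.** We may assume $Q>0$. By the pigeonhole principle, at least $NQ/\Delta$ of the $NQ$ overfitted sets have the same error set $E$. Let $m=|E|$. For each of these sets $T$, the number $s=|T\cap E|$ satisfies
$$0\le s\le\sigma l,\qquad m-s\le k,\qquad \frac{m-s}{k}-\frac sl>\varepsilon .$$
These inequalities say that $s\in S_m$, and they imply that $m\in M$. Since $T$ consists of $s$ objects inside $E$ and $l-s$ objects outside it,
$$\frac{NQ}{\Delta}\le\sum_{s\in S_m}C_m^sC_{L-m}^{l-s}\le N\Gamma.\qquad\blacksquare$$

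## 4. MEAN DEVIATION AND THE EXPONENTIAL BOUND

Write $z_+=\max(z,0)$. Let $Q_d$, $Q_c$, and $\bar\nu$ be the averages over $T$ of $\delta(T)_+$, the testing error frequency, and the training error frequency, respectively. To bound $Q_d$ and $Q_c$, we select the heaviest error set instead of the most frequent one.

**Theorem 2** (cf. [1, Theorem 3 and Corollary 2]). *For every $\mu$, $X^L$, and $\varepsilon\in[0,1)$,*
$$Q_d\le\varepsilon+\Delta\tilde\Gamma,\qquad Q_c\le\bar\nu+\varepsilon+\Delta\tilde\Gamma,\tag{4.1}$$
*where*
$$\tilde\Gamma=\max_{m\in M}\sum_{s\in S_m}\left(\frac{ml-sL}{lk}-\varepsilon\right)\frac{C_m^sC_{L-m}^{l-s}}{C_L^l}.$$

**Proof.** The expression in parentheses is positive for $s\in S_m$. Give each overfitted set $T$ the weight $\delta(T)-\varepsilon$. The total weight $W$ is at least $N(Q_d-\varepsilon)$, so the first bound holds if $W=0$.

If $W>0$, the overfitted sets having some one error set $E$ weigh at least $W/\Delta$ in total. With $m$ and $s$ as in Theorem 1, each of them weighs $(ml-sL)/(lk)-\varepsilon$. The same count therefore gives $W/\Delta\le N\tilde\Gamma$, and the first bound follows.

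The second bound follows because $Q_c-\bar\nu$ is the average of $\delta(T)$, which is at most $Q_d$. $\blacksquare$

In [1], the exponential form of (3.1) depends on an estimate of $\Gamma$ quoted from [3]. We prove that estimate by the reflection argument that Gnedenko and Korolyuk [8] used for the two-sample problem. The resulting binomial ratio and the increments of its logarithm were studied by Wei and Dudley [9]. Their Theorem 1(a) implies the better constant $e/2$, but its proof uses Stirling's formula and a computer check. The constant $1.5$ needs neither.

**Lemma 3.** *If $k=l$, then $\Gamma<1.5\,e^{-\varepsilon^2l}$.*

**Proof.** Let $c=\lfloor\varepsilon l\rfloor+1$, so that $\varepsilon l<c\le l$. Encode $T$ by a walk starting at $0$ whose $i$th step is $-1$ if $x_i\in T$ and $+1$ otherwise. The walk ends at $0$.

Fix $m\in M$. If $T$ contains $s\in S_m$ of the first $m$ objects, the height after $m$ steps is $m-2s>\varepsilon l$, so the walk visits $c$. Changing the signs of all steps after the first such visit gives a walk ending at $2c$. Repeating the operation restores the original walk, so the map is injective. Hence
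$$\Gamma\le R:=\frac{C_{2l}^{l+c}}{C_{2l}^l}=\prod_{j=1}^c\frac{l-j+1}{l+j}=\prod_{j=1}^c\frac{1-t_j}{1+t_j},\qquad t_j=\frac{2j-1}{2l+1}.$$

We have $\ln\frac{1-t}{1+t}\le-2t-\frac23t^3$ for $0\le t<1$, and $c^2/l=\sum_{j=1}^c(2+1/l)t_j$. Therefore
$$\ln R+\frac{c^2}{l}\le\sum_{j=1}^c\left(\frac{t_j}{l}-\frac23t_j^3\right)\le l\max_{t\ge0}\left(\frac tl-\frac23t^3\right)=\frac13\sqrt{\frac2l},$$
the maximum being attained at $t=(2l)^{-1/2}$. For $l\ge2$ this gives $Re^{c^2/l}\le e^{1/3}<1.5$. For $l=1$ we have directly $Re^{c^2/l}=e/2<1.5$. It remains to use $c>\varepsilon l$. $\blacksquare$

Suppose that $\mu$ takes its values in a family $A$. The growth function $\Delta^A(L)$ is the largest number of distinct error sets that the algorithms of $A$ have on $L$ objects, so $\Delta\le\Delta^A(L)$. Theorem 1 and Lemma 3 give the following.

**Corollary 1** (cf. [1, Corollary 1]). If $k=l$, then
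$$Q<1.5\,\Delta\,e^{-\varepsilon^2l}\le1.5\,\Delta^A(L)\,e^{-\varepsilon^2l}.$$

## 5. CASES OF EQUALITY

Bounds (3.1) and (4.1) are printed in [1] as strict inequalities. In that form they fail for every $l$ and $k$.

Take $L$ distinct objects, two classes $0$ and $1$, and the target function identically equal to $0$. Let $\mu(T)$ repeat the known answers on $T$ and answer $1$ elsewhere. Then $E(T)=X^L\setminus T$, so
$$\sigma=\bar\nu=0,\qquad \Delta=N,\qquad Q=Q_d=Q_c=1.$$
For $1-1/k\le\varepsilon<1$, we have $M=\{k\}$ and $S_k=\{0\}$. Thus $\Gamma=1/N$ and $\tilde\Gamma=(1-\varepsilon)/N$, and all three bounds are equalities.

The next theorem recovers the strict form of (3.1) in every case in which it is true. A *Steiner system* $S(l,b,L)$ is a family of $b$-element subsets (blocks) of an $L$-element set such that each $l$-element subset lies in exactly one block.

**Theorem 4.** *Equality holds in (3.1) if and only if each of the $\Delta$ error sets comes from exactly $N\Gamma$ overfitted sets. For $\sigma=0$, this happens if and only if the complements of the error sets form a Steiner system $S(l,b,L)$ with $b=L-\lfloor\varepsilon k\rfloor-1$.*

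**Proof.** The count in Theorem 1 shows that no error set comes from more than $N\Gamma$ overfitted sets. There are $\Delta$ error sets and $NQ$ overfitted sets, which gives the first assertion.

Let $\sigma=0$. Then $M=\{L-b,\dots,k\}$ and $S_m=\{0\}$ for $m\in M$, so $b\ge l$ and $N\Gamma=C_b^l$. Each $T$ lies in the complement of $E(T)$, and it is overfitted exactly when this complement has at most $b$ objects. Hence an error set $E$ comes from $C_b^l$ overfitted sets if and only if its complement has exactly $b$ objects and every $T$ in that complement has $E(T)=E$.

If this holds for all error sets, each $T$ lies in just one complement, and we have a Steiner system. Conversely, if the complements form an $S(l,b,L)$, the unique block containing $T$ must be the complement of $E(T)$, so the condition holds for all error sets. $\blacksquare$

For example, let $X^7$ be the Fano plane, with $l=2$, $k=5$, $\varepsilon=3/5$, and the zero target function. Let $\mu(T)$ answer $0$ on the line through $T$ and $1$ elsewhere. Then $Q=1$, $\Delta=7$, and $\Gamma=3/21$.

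## 6. COMPARISON OF THE PROOFS

Relative to [1], the proof of Theorem 1 dispenses with the indexed equivalence classes and their representatives, the splitting of $\Delta$ by the number of errors, and all rearrangements of multiple sums.

Relative to the union-bound argument of Section 2, it makes three savings.

1. A single use of the pigeonhole principle replaces steps 1 and 2, so no auxiliary event and no sum over algorithms appear.
2. Step 3 is needed for one set $E$ only, and only as an upper count.
3. The check for vanishing terms in step 4 is absent. The selected $E$ comes from an actual overfitted set, and the conditions $s\in S_m$ and $m\in M$ are read off from that set.

The gain over the union-bound argument is modest, since that argument is already short and the two principles are closely related. We claim a shorter derivation, not a new counting technique. What remains is one step for each factor of the bound: the pigeonhole principle gives $\Delta$, and the choice of objects inside and outside $E$ gives $\Gamma$.
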